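# The Exact Threshold for Zero Queueing Delay of Large Parallel Jobs under Batch-Filling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs made of $k$ parallel tasks have zero (asymptotic) queueing delay if their mean delay is asymptotic to the mean of their largest task service time. For $N$ servers at a load $\lambda$ in the sub-Halfin–Whitt regime, and for a restricted range of $k$, Weng and Wang showed that batch-filling achieves this with $d=\omega\big(\frac{1}{(1-\lambda)\log k}\big)$ probes per task. They left the exact threshold open.

We determine the threshold for Poisson arrivals, i.i.d. exponential task service times, every load $\lambda\in[1/2,1)$, and every $k\to\infty$ with $k\le kd\le N$. Batch-filling has zero queueing delay if and only if
$$\frac{\log\frac1{1-\lambda}}{\log(1+d)}+\frac{k}{N(1-\lambda)}=o(\log k).$$
For example, if $\lambda=1-N^{-\alpha}$ and $k=\lfloor N^\gamma\rfloor$ with $\alpha>0$ and $0<\gamma\le1-\alpha$, then any $d\to\infty$ suffices, in place of $d=\omega(N^\alpha/\log N)$. When the condition fails, zero queueing delay is impossible for every rule that uses the current queue lengths to place a job among $kd$ uniformly sampled servers. When the left side diverges, we also find the mean queueing delay of batch-filling up to a factor $1+o(1)$.

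## 1. Introduction

A dispatcher in a large computing cluster trades delay against communication. Join-the-Shortest-Queue reads all $N$ queue lengths at each arrival, while Power-of-$d$-choices [11, 16] reads only $d$ of them. For single-task jobs, a series of papers [8, 9, 10, 12] has studied how large $d$ must be for the queueing delay to vanish as $N\to\infty$. At load $\lambda=1-\beta N^{-\alpha}$ with $0<\alpha<1$, the answer is $1/(1-\lambda)$ up to logarithmic factors.

Weng and Wang [17] posed the same question for jobs with $k$ parallel tasks, where $k\to\infty$. Their achievability and impossibility results are far apart. This paper closes the gap in their model of Poisson arrivals and i.i.d. exponential task service times.

**Zero queueing delay for parallel jobs.** Let $T$ be the steady-state time from the arrival of a job to the completion of its last task. Let $T^*$, the *inherent delay*, be the largest of its $k$ service times. Following [17], a policy has *zero queueing delay* if
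$$\frac{\mathbb E[T-T^*]}{\mathbb E[T^*]}\to0\qquad\text{as }N\to\infty .$$

**Probe overhead and batch-filling policy.** A policy that samples $kd$ servers per job has *probe overhead* $d$. The *batch-filling* policy of Ying, Srikant and Kang [18] places the tasks in turn, each on a sampled queue that is shortest at that moment.

For $\lambda=1-\beta N^{-\alpha}$ with $0<\alpha<0.5$, the main result of [17] gives zero queueing delay under batch-filling when
$$d=\omega\Big(\frac{N^\alpha}{\log k}\Big),\qquad k=o\Big(\frac{N^{0.5-\alpha}}{\log^2N}\Big),\qquad \frac k{\log k}=\Omega(\log N).\tag{1}$$
It assumes finite buffers and counts only admitted jobs. The same paper rules out zero queueing delay under batch-filling when $d=e^{o(\log N/\log k)}$ and $k=e^{o(\sqrt{\log N})}$. On the basis of simulations, its authors expected this impossibility result not to be tight.

**Challenges and our results.** Under (1), a sample is large enough to contain room for the whole job at low positions, even if only a fraction of order $1-\lambda$ of the servers have short queues. For smaller $d$, one must show that the number of short queues grows geometrically from one level to the next. This must hold down to fractions of order $1-\lambda$, which may be far below $N^{-1/2}$, while the average queue length itself fluctuates.

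We show that the system is governed by two quantities,
$$L=\frac{\ln\frac1{1-\lambda}}{\ln(1+\lambda d)},\qquad w=\frac{\lambda(k+1)}{2N(1-\lambda)}.\tag{2}$$
The first is the backlog per server caused by limited probing. The second is the backlog per server that would remain if all servers were pooled into one. For $1/2\le\lambda<1$, $k\to\infty$ and $k\le kd\le N$, we prove the following.

* Batch-filling has zero queueing delay if and only if $L+w=o(\log k)$.
* This condition is necessary for every rule that uses the current queue lengths to place the tasks among the $kd$ sampled servers.
* If $L+w\to\infty$, an explicit formula gives $\mathbb E[T-T^*]$ under batch-filling up to a factor $1+o(1)$.

For $\lambda=1-\beta N^{-\alpha}$ with any $\alpha,\beta>0$, the necessary and sufficient condition reads
$$d=\exp\Big(\omega\Big(\frac{\log N}{\log k}\Big)\Big)\qquad\text{and}\qquad\frac k{\log k}=o(N^{1-\alpha}).\tag{3}$$
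Thus the polynomial overhead in (1) can be replaced by $N^{o(1)}$, and by any diverging overhead if $k$ is a power of $N$. The ranges of $\alpha$ and $k$ extend as far as is possible. The impossibility result of [17] turns out to be tight, up to replacing $o$ by $O$ in the exponent of $d$.

**Notation.** We use $O,o,\Omega,\omega$ in the usual sense as $N\to\infty$, and all of $\lambda,k,d$ may depend on $N$. The letter $C$ denotes an absolute constant that may change from line to line. The absolute constants $C_0,C_1,\dots$ and $k_0$ stay fixed. None of them is optimized.

**Related work.** The level $L$ comes from Ying, Srikant and Kang [18]. For fixed $\lambda$ and $d$, they showed that the mean-field queue-length distribution of batch-filling ends at $\lceil L\rceil$. Hellemans, Kielanski and Van Houdt [5] study that limit for non-exponential service times. Shneer and Stolyar [14] prove asymptotic independence for multi-component jobs at a fixed load. Hellemans and Van Houdt [6] obtain $\log\frac1{1-\lambda}$ waiting-time laws for several policies by taking the mean-field limit first and then letting $\lambda\to1$. For single-task jobs and growing $d$, queue lengths of order $\log N/\log d$ are established in parts of the sub-Halfin–Whitt regime in [1, 15]. These results do not give job delay in a joint limit of $N$, $k$ and $\lambda$. To our knowledge, [17] has the best earlier results on that question.

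We borrow several tools. The count of spaces below a threshold and the upper bound in Lemma 1 follow [17]. The potential in Lemma 4 is the hyperbolic cosine potential of Peres, Talwar and Wieder [13]. Lemma 3 is a decomposition of the Fuhrmann–Cooper type [3], and combining such an identity with state-space collapse follows the drift and transform methods [2, 7]. The main new step is the weighted level-by-level recursion in Section 4.1. It turns a collapse estimate with a small exponent into a bound on idleness with the sharp exponent $\ln(1+\lambda d)$.

## 2. Model

There are $N$ servers, each with an unlimited First-Come-First-Serve queue. Jobs arrive as a Poisson process of rate $N\lambda/k$. Each job has $k$ tasks, and service times are independent and exponential with mean $1$. **Throughout the paper we assume**
$$\tfrac12\le\lambda<1,\qquad k\ge55,\qquad d\ge1,\qquad kd\in\{k,k+1,\dots,N\}.$$
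Write $\epsilon=1-\lambda$, $a=\lambda d$ and $\ell=\ln k\ge4$. Then
$$a\ge\frac d2\ge\frac12,\qquad \epsilon=(1+a)^{-L},\qquad w\le\frac{k}{N\epsilon}\le4w,\qquad \ell\le\mathbb E[T^*]\le\ell+1 .$$

The state is the vector $q=(q_1,\dots,q_N)$ of queue lengths, including tasks in service, and $\bar q$ is its average. A task has *position* $p$ if $p-1$ tasks are ahead of it when it is placed.

A *policy with probe overhead $d$* draws, for each job, a fresh uniformly random set $\mathcal A$ of $kd$ servers. It places all $k$ tasks in $\mathcal A$ by a fixed, possibly randomized, rule that depends on $\mathcal A$ and $q$. We consider only policies with a stationary distribution. We write $Q$ for the stationary state, $\bar Q$ for its average, and $Q_I$ for the length of a uniformly chosen queue. Since arrivals are Poisson, an arriving job sees a state distributed as $Q$.

Let $G$ be the generator of the chain. Its rates are bounded, so $\mathbb E[GV(Q)]=0$ for every bounded $V$.

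Batch-filling, with ties broken by server index, has a unique stationary distribution. Indeed, it increases $\sum_iq_i^2$ by no more than sending one task to each of $k$ random servers of $\mathcal A$ would. Hence $G\sum_iq_i^2\le2N-2\epsilon\sum_iq_i$. Foster's criterion applies, and the empty state is reachable from every state.

For integers $j\ge0$, define
$$u_j=\frac1N\#\{i:q_i<j\},\qquad M_j=\frac1N\sum_{i=1}^N(j-q_i)^+,\qquad N_j=\sum_{i\in\mathcal A}(j-q_i)^+ .$$
Thus $M_0=0$, $M_{j+1}-M_j=u_{j+1}$, and $M_1=u_1$ is the fraction of idle servers. In the language of [17], $N_j$ is the number of *spaces* below $j$ in the sample. Given $q$, its mean is $kdM_j$. Every policy puts at most $N_j$ tasks at positions at most $j$, and batch-filling puts exactly $\min\{k,N_j\}$ tasks there.

The following function converts positions into queueing delay:
$$\varphi(x)=\inf_{0<s<1}\frac{(1-s)\ell-x\ln(1-s)}{s},\qquad x\ge0 .$$
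By Lemma 6 in Appendix A, it is concave and increasing, $\varphi(0)=0$, and for $x>0$,
$$x\ln(e+\ell/x)\le\varphi(x)\le3x\ln(e+\ell/x).\tag{4}$$

## 3. Main Results

We first give achievability and impossibility results, each as a bound on queue length followed by a bound on delay. We then combine them. The quantities $L$ and $w$ are those in (2).

**Achievability Results**

**Theorem 1.** *Under batch-filling,*
$$\mathbb E[\bar Q]\le L+w+C\Big(1+\frac Lk+\ln(1+w)\Big).$$

**Theorem 2.** *Under batch-filling,*
$$\mathbb E[T-T^*]\le C\,\varphi(1+L+w).$$
*In particular, zero queueing delay is achieved if $k\to\infty$ and $L+w=o(\log k)$.*

Under (1) we have $L+w=O(1)$. So in the range of [17], Theorem 2 sharpens the bound on $\mathbb E[T-T^*]$ from $o(\log k)$ to $O(\log\log k)$.

**Impossibility Results**

**Theorem 3.** *Under any policy with probe overhead $d$, we have $\mathbb P\{Q_I\le x\}\le(1+\lambda d)^{x-L}$ for all real $x$, and*
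$$\mathbb E[\bar Q]\ge L+w-C\big(1+\ln(1+w)\big).$$

**Theorem 4.** *Under any policy with probe overhead $d$, if $k\ge k_0$, then*
$$\mathbb E[T-T^*]\ge\Big(1-\frac3{\sqrt{\ln k}}\Big)\big(\varphi(L)+w\big)-C\ln\ln k .$$

**Exact Threshold and Delay**

Since $\varphi(L)\ge L$, Theorems 2 and 4 give the threshold.

**Corollary.** *If $k\to\infty$, the following are equivalent:*

1. *Batch-filling has zero queueing delay.*
2. *Some policy with probe overhead $d$ has zero queueing delay.*
3. $L+w=o(\log k)$.

The forms in the abstract and in (3) follow from $\frac12\ln(1+d)\le\ln(1+\lambda d)\le\ln(1+d)$ and $w\le k/(N\epsilon)\le4w$.

**Theorem 5.** *Suppose that $k\to\infty$ and $L+w\to\infty$. Let $\mathcal E$ be exponential with mean $1$. Under batch-filling,*
$$\mathbb E[T-T^*]=(1+o(1))\,\mathbb E\big[\varphi(L+w\mathcal E)\big].$$

If in addition $w=o(L)$, concavity shows that the right side is $(1+o(1))\varphi(L)$. By Theorem 4, batch-filling then minimizes the mean queueing delay to first order among policies with probe overhead $d$.

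For an example, take $\lambda=1-\beta N^{-\alpha}$, $k=\lfloor N^\gamma\rfloor$ with $\alpha>0$ and $0<\gamma\le1-\alpha$, and a fixed integer $d$. Put $c=\alpha/(\gamma\ln(1+d))$. By Theorem 5 and Lemma 6(b), $\mathbb E[T]/\mathbb E[T^*]$ converges to the root $t>c$ of $t-c-c\ln(t/c)=1$.

## 4. Proofs for Achievability Results (Theorems 1 and 2)

We state four lemmas, outline the argument, and then prove the two theorems. The lemmas are proved in Appendix B.

**Job delay and task positions.**

**Lemma 1.** *Suppose the tasks of a job are placed at positions $p_1,\dots,p_k$, and let $H=\max_ip_i$. Let $D$ be the mean delay of the job, given the state and the placement. Then $D\le\ell+\varphi(H)$. If $k\ge k_0$, then also*
$$D\ge\ell+\big(1-2\ell^{-1/2}\big)\frac1k\sum_{i=1}^k\varphi(p_i)-C\ln\ell .$$

**Filling the low positions.** The expected fraction of a job that batch-filling places at positions at most $j$ is roughly $dM_j$ when this is small, but it saturates at $1$. The factor $1+dM_j$ below compensates for the saturation.

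**Lemma 2 (Filling Rate).** *For every state $q$ and every $j\ge1$, with the expectation taken over $\mathcal A$,*
$$(1+dM_j)\,\mathbb E\big[\min\{1,N_j/k\}\big]\ge dM_j-\frac{2d}k\sum_{i=1}^jM_i .$$

**Average queue length and idleness.** Let $K$ satisfy $\mathbb P\{K=n\}=\epsilon\lambda^n$ for $n\ge0$, and let $U_1,U_2,\dots$ be uniform on $\{1,\dots,k\}$, all independent. Set $W=(U_1+\dots+U_K)/N$, so that $\mathbb E[W]=w$.

**Lemma 3 (Decomposition).** *Under any policy with probe overhead $d$, we have $\mathbb E[u_1]=\epsilon$. Let $Z$ be independent of $W$, with law given by*
$$\mathbb E[f(Z)]=\frac1\epsilon\,\mathbb E\big[u_1f(\bar Q)\big]\qquad\text{for }f\ge0 .$$
*Then $\bar Q$ has the same distribution as $Z+W$.*

Thus $Z$ is the average queue length as seen by an idle server.

**Balance of the queues.** Let $\eta=1/720$ and
$$\Gamma(q)=\frac1N\sum_{i=1}^N\cosh\big(\eta(q_i-\bar q)\big).$$

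**Lemma 4 (State-Space Collapse).** *Under batch-filling,*
$$\mathbb E[\Gamma]\le2\qquad\text{and}\qquad\mathbb E\big[\Gamma\,\mathbf 1\{\Gamma>4\}\big]\le Ck/N .$$

**Proof sketch for Theorems 1 and 2.** By Lemma 3, it suffices to show that little idleness occurs while $\bar Q$ is above a level $x$ close to $L$. We weight each state by a function $h(\bar q)$ that vanishes below $x$, and consider $m_j=\mathbb E[h(\bar Q)M_j]$. Lemmas 2 and 4 show that $m_{j+1}$ is at least about $(1+a)m_j$ until $j$ is within a constant of $x$. At that point Lemma 4 bounds $m_j$ by a constant. Hence $m_1=\epsilon\,\mathbb E[h(Z)]$ is small, which bounds $Z$. Theorem 2 follows because the mean highest position used by a job is at most $\mathbb E[\bar Q]+2$.

### 4.1 Proof of Theorem 1

By Lemma 3, it is enough to prove
$$\mathbb E\big[(Z-L)^+\big]\le C\Big(1+\frac Lk+\ln(1+w)\Big).\tag{5}$$
Let $J$ and $R$ be positive integers, to be chosen in Step 3, and let $x=J+R$. Define
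$$h(t)=\int_{-\infty}^t\min\{1,(s-x)^+\}\,\mathrm ds,\qquad\psi(M)=M+dM^2,$$
$$V_j=h(\bar q)\,\psi(M_j),\qquad m_j=\mathbb E\big[h(\bar Q)M_j\big].$$
We abbreviate $h(\bar q)$ to $h$. The constants in Steps 1 and 2 do not depend on $J$ or $R$.

**Step 1: the drift of $V_j$.** An arrival raises $\bar q$ and cannot raise $M_j$. A departure lowers $\bar q$ and cannot lower $M_j$. So the increments of the two factors of $V_j$ always have a nonpositive product, and
$$GV_j\le\psi(M_j)\,Gh+h\,G\psi(M_j).$$

The derivative $h'$ is $1$-Lipschitz with values in $[0,1]$. The drift of $\bar q$ is $u_1-\epsilon$, and the rate-weighted sum of its squared jumps is at most $(k+1)/N$. Its jumps are at most $1$, so $Gh=0$ when $\bar q\le x-1$. Taylor's formula therefore gives
$$Gh\le(u_1+k/N)\,\mathbf 1\{\bar q>x-1\}.$$

Departures raise $M_j$ by $1/N$ at rate $N(u_{j+1}-u_1)$. Since $d/N\le1/k$, they contribute at most $u_{j+1}(1+1/k+2dM_j)$ to $G\psi(M_j)$.

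An arrival lowers $M_j$ by $\Delta=\min\{k,N_j\}/N\le M_j$. It therefore lowers $\psi(M_j)$ by
$$\Delta(1+2dM_j-d\Delta)\ge\Delta(1+dM_j).$$
We multiply by the arrival rate $N\lambda/k$ and apply Lemma 2. Altogether,
$$
\begin{aligned}
GV_j\le{}&h\Big[\Big(1+\frac1k\Big)u_{j+1}+\frac{2a}k\sum_{i=1}^jM_i-aM_j\Big]\\
&+2d\,hM_ju_{j+1}+\Big(u_1+\frac kN\Big)\psi(M_j)\,\mathbf 1\{\bar q>x-1\}.
\end{aligned}\tag{6}
$$

**Step 2: the error terms.** Let $\delta_j=e^{-\eta(x-j)}$. If $n=j-q_i\ge0$, then
$$1+n+n^2\le Ce^{\eta n}\le Ce^{-\eta(\bar q-j)}\cosh\big(\eta(q_i-\bar q)\big).$$
Sum over such $i$, divide by $N$, and use Jensen's inequality for $M_j^2$. This gives
$$u_{j+1}+M_j+M_j^2\le C\,\Gamma\,\delta_j\,e^{-\eta(\bar q-x)} .$$
Since $(1+h)e^{-\eta(\bar q-x)}\le C$ for $\bar q>x-1$, there is a constant $C_0$ such that
$$(1+h)\big(u_{j+1}+M_j+M_j^2\big)\le C_0\Gamma\delta_j\qquad\text{whenever }\bar q>x-1.\tag{7}$$
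By Lemma 4, $m_j\le2C_0\delta_j$. In particular, every $m_j$ is finite, and
$$m_{J+1}\le2C_0.\tag{8}$$

Now consider the second line of (6). On $\{\Gamma\le4\}$ we apply (7) to $u_{j+1}$. On $\{\Gamma>4\}$ we apply it to $hM_j$ and use $u_{j+1}\le1$. With Lemma 4, this gives
$$\mathbb E[hM_ju_{j+1}]\le4C_0\delta_jm_j+C\delta_j\frac kN .$$
Next, $\psi(M_j)\le d(M_j+M_j^2)$ because $d\ge1$. Lemmas 3 and 4 give $\mathbb E[u_1\Gamma]\le4\epsilon+Ck/N$. So by (7), the last term of (6) has mean at most $Cd\delta_j\kappa$, where
$$\kappa=\epsilon+\frac kN\le\epsilon(1+4w).$$

Apply Lemma 5 of Appendix A to (6), and recall that $d\le2a$ and $u_{j+1}=M_{j+1}-M_j$. We obtain a constant $C_1$ such that
$$\Big(1+\frac1k\Big)(m_{j+1}-m_j)\ge a\Big[m_j-\frac2k\sum_{i=1}^jm_i-C_1\delta_j(m_j+\kappa)\Big].\tag{9}$$

**Step 3: solving the recursion.** Let $R$ be the least positive integer with $3C_1e^{-\eta R/2}\le1/4$. It is an absolute constant. For $1\le j\le J$, put
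$$\gamma_j=\frac{11}k+3C_1\delta_j^{1/2}.$$
Since $k\ge55$, we have $\gamma_j\le1/2$. Summing a geometric series gives $\sum_{j\le J}\gamma_j\le11J/k+C_2$.

Choose $C_3>0$ with $(3/2)^{C_3}>2C_0$. Let $J$ be the least integer satisfying
$$J\Big(1-\frac{11}k\Big)\ge L+C_2+C_3\qquad\text{and}\qquad J\ge\frac2\eta\ln(1+4w).$$
Then
$$0\le x-L\le C\Big(1+\frac Lk+\ln(1+w)\Big).\tag{10}$$

We claim that $m_1\le\epsilon$. Suppose instead that $m_1>\epsilon$. The second condition on $J$ then gives $m_1\ge\kappa e^{-\eta x/2}$. We show by induction that
$$m_{j+1}\ge\big(1+a(1-\gamma_j)\big)m_j,\qquad1\le j\le J.\tag{11}$$

Assume (11) for all indices below $j$. Each factor in (11) is at least $5/4\ge e^{\eta/2}$. Hence
$$\sum_{i=1}^jm_i\le5m_j\qquad\text{and}\qquad m_j\ge e^{\eta(j-1)/2}m_1\ge\tfrac45\kappa\,\delta_j^{1/2}.$$
As $\delta_j\le1$, the second bound gives $\delta_j(m_j+\kappa)\le3\delta_j^{1/2}m_j$. The bracket in (9) is therefore at least $m_j\big(1-10/k-3C_1\delta_j^{1/2}\big)$. Dividing by $1+1/k$ proves (11) at $j$.

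Bernoulli's inequality gives $1+a(1-\gamma_j)\ge(1+a)^{1-\gamma_j}$. Since $\epsilon=(1+a)^{-L}$, it follows that
$$m_{J+1}\ge\epsilon\,(1+a)^{J(1-11/k)-C_2}\ge(1+a)^{C_3}>2C_0 .$$
This contradicts (8) and proves the claim.

Finally, $m_1=\mathbb E[u_1h(\bar Q)]=\epsilon\,\mathbb E[h(Z)]$, so $\mathbb E[h(Z)]\le1$. Because $h(t)\ge(t-x-1)^+$, we get $\mathbb E[(Z-L)^+]\le x-L+2$. Now (10) gives (5). ∎

### 4.2 Proof of Theorem 2

Batch-filling uses positions in nondecreasing order, so the last task of a job has the highest position $H$. The queue it joins is no longer than the average sampled queue at that moment. Hence
$$H-1\le\frac1{kd}\Big(\sum_{i\in\mathcal A}Q_i+k-1\Big),\qquad\text{and so}\qquad\mathbb E[H\mid Q]\le\bar Q+2.\tag{12}$$
By Lemma 1, Jensen's inequality and $\mathbb E[T^*]\ge\ell$,
$$\mathbb E[T-T^*]\le\mathbb E\big[\varphi(\bar Q+2)\big]\le\varphi\big(\mathbb E[\bar Q]+2\big).\tag{13}$$
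Theorem 1 gives $\mathbb E[\bar Q]+2\le C(1+L+w)$, and the stated bound follows from Lemma 6(a).

If $y=(1+L+w)/\ell\to0$, then (4) gives $\mathbb E[T-T^*]/\mathbb E[T^*]\le Cy\ln(e+1/y)\to0$. ∎

## 5. Proofs for Impossibility Results (Theorems 3 and 4)

In this section the policy is any policy with probe overhead $d$. Let $\Pi$ be the position of a uniformly chosen task of a job arriving in steady state.

**Proof sketch.** A task can take a low position only if the sample contains a space there. By flow balance, $a\,\mathbb E[M_j]+\epsilon$ can therefore grow by at most a factor $1+a$ per level. It starts at $\epsilon$, so it stays small until level about $L$. Lemma 3 adds the pooled backlog $w$, and Lemma 1 converts positions into delay.

### 5.1 Proof of Theorem 3

For $j\ge0$, the function $M_j$ is bounded, and
$$GM_j=u_{j+1}-u_1-\lambda\,\mathbb P\{\Pi\le j\mid q\}.$$
Taking expectations and using $\mathbb E[u_1]=\epsilon$, we get
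$$\mathbb P\{Q_I\le j\}=\mathbb E[u_{j+1}]=\epsilon+\lambda\,\mathbb P\{\Pi\le j\}.\tag{14}$$

At most $N_j$ tasks receive positions at most $j$, so $\mathbb P\{\Pi\le j\}\le d\,\mathbb E[M_j]$. Put $z_j=\epsilon+a\,\mathbb E[M_j]$. Then $\mathbb E[u_{j+1}]\le z_j$, and hence $z_{j+1}=z_j+a\,\mathbb E[u_{j+1}]\le(1+a)z_j$. Since $z_0=\epsilon$,
$$\mathbb P\{Q_I\le j\}\le z_j\le(1+a)^{j-L}.$$
This proves the first claim, because $Q_I$ is a nonnegative integer.

For the second claim, let $x\ge0$ and $j=\lceil x\rceil+2$. If $\bar Q\le x+1$, then $M_j\ge j-\bar Q\ge1$. By Lemma 3 and Markov's inequality,
$$\mathbb P\{Z\le x\}\,\mathbb P\{W\le1\}\le\mathbb P\{\bar Q\le x+1\}\le\frac{z_j}a\le2(1+a)^{x+3-L}.$$
Also, since $1-e^{-y}\ge y/(1+y)$ for $y\geq 0$,
$$\mathbb P\{W\le1\}\ge\mathbb P\{K\le N/k\}\ge1-e^{-\epsilon N/k}\ge\frac1{1+4w}.$$
Thus $\mathbb P\{Z\le L-y\}\le2(1+4w)(2/3)^{y-3}$ for $y\ge3$. Integrating over $y$, and bounding the probability by $1$ where that is better, gives
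$$\mathbb E\big[(L-Z)^+\big]\le C\big(1+\ln(1+w)\big).\tag{15}$$
The claim follows from $\mathbb E[\bar Q]=\mathbb E[Z]+w$. ∎

### 5.2 Proof of Theorem 4

By (14), $\mathbb P\{\Pi\le j\}\le\mathbb P\{Q_I\le j\}$ for every $j$. Hence $\mathbb E[\varphi(\Pi)]\ge\mathbb E[\varphi(Q_I)]$. Lemma 1 and $\mathbb E[T^*]\le\ell+1$ now give
$$\mathbb E[T-T^*]\ge\big(1-2\ell^{-1/2}\big)\mathbb E[\varphi(Q_I)]-C\ln\ell.\tag{16}$$

By Lemma 6(a), $\chi(x)=\varphi(x)-x$ is concave and nondecreasing, with $\chi(0)=0$. Therefore $\chi(L)\le\chi(Q_I)+\varphi\big((L-Q_I)^+\big)$. Integrating the first bound of Theorem 3 gives $\mathbb E[(L-Q_I)^+]\le1/\ln(1+a)\le3$. By Jensen's inequality, the second bound of Theorem 3, and (4),
$$\mathbb E[\varphi(Q_I)]\ge\mathbb E[\bar Q]+\chi(L)-\varphi(3)\ge\varphi(L)+w-C\ln(1+w)-C\ln\ell .$$
Finally, $\ln(1+w)\le\ln\ell+w/\ell$, and $Cw/\ell\le\ell^{-1/2}w$ if $k_0$ is large enough. Substituting into (16) completes the proof. ∎

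## 6. Proof for the Exact Delay (Theorem 5)

We first express the delay through $\bar Q$. Lemma 4 gives $\mathbb E|Q_I-\bar Q|\le2/\eta$. By Lemma 6(a), Jensen's inequality and (4), both $\mathbb E[\varphi(Q_I)]$ and $\mathbb E[\varphi(\bar Q+2)]$ are within $C\ln\ell$ of $\mathbb E[\varphi(\bar Q)]$. So (13) and (16) yield
$$\mathbb E[T-T^*]=(1+o(1))\,\mathbb E[\varphi(\bar Q)]+O(\ln\ell).\tag{17}$$

Next we couple $W$ with $w\mathcal E$ by taking $K=\lfloor\mathcal E/\ln(1/\lambda)\rfloor$. Since $\lambda/\epsilon\le1/\ln(1/\lambda)\le\lambda/\epsilon+1$, we have $\mathbb E|K-\lambda\mathcal E/\epsilon|\le2$. Moreover,
$$\mathbb E\Big[\Big(W-\frac{k+1}{2N}K\Big)^2\Big]\le\frac{k^2}{N^2}\,\mathbb E[K]\le4w .$$
Hence $\mathbb E|W-w\mathcal E|\le2+2\sqrt w$. Combining this with (5) and (15),
$$\mathbb E\big|Z+W-(L+w\mathcal E)\big|\le C\Big(1+\frac Lk+\sqrt w\Big)=o(L+w).\tag{18}$$

By (4), $\varphi(\theta z)\le3\theta\ln(e/\theta)\,\varphi(z)$ for $0<\theta\le1$. Thus $\varphi(y)=o(\varphi(L+w))$ whenever $y=o(L+w)$. Lemma 3, Lemma 6(a), Jensen's inequality and (18) then give
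$$\mathbb E[\varphi(\bar Q)]=\mathbb E[\varphi(L+w\mathcal E)]+o\big(\varphi(L+w)\big).$$
For the same reason, $\ln\ell\le\varphi(1)=o(\varphi(L+w))$. Both errors are negligible in (17), because $\mathbb E[\varphi(L+w\mathcal E)]\ge\mathbb P\{\mathcal E\ge1\}\,\varphi(L+w)$. ∎

## 7. Discussion on finite buffers

The achievability theorem of [17] uses buffers of size $b$ and drops any job that does not fit. Theorem 2 carries over to that model.

With ties broken by index, adding a task to a shortest queue of $\mathcal A$ preserves the coordinatewise order of two states. Indeed, suppose $q\le q'$ and the server chosen in $q$ has the same length in both states. Then it is also the server chosen in $q'$. Under common samples and service clocks, the finite-buffer system therefore stays below the unlimited one.

By (12) and Theorem 1, the highest position $H$ requested by a job satisfies $\mathbb E[H]\le C(1+L+w)$. A job is dropped exactly when $H>b$, and $\mathbb E[H\mid H\le b]\le\mathbb E[H]$. Lemma 1 and Markov's inequality give
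$$\mathbb E[T\mid\text{admitted}]\le\ln k+C\varphi(1+L+w),\qquad\mathbb P\{\text{dropped}\}\le\frac{C(1+L+w)}b .$$
Under (1), the bound on the dropping probability in [17] is smaller than this one.

## 8. Conclusions

For Poisson arrivals, exponential tasks, loads in $[1/2,1)$ and $k\to\infty$, batch-filling has zero queueing delay exactly when $L+w=o(\log k)$. No other queue-length rule on the same random sample has a better threshold.

Our results do not cover bounded $k$, non-exponential service times, or dispatchers that use memory or server messages to choose the sample. Also, when $w$ is not negligible compared with $L$, Theorems 4 and 5 can differ by up to a factor $O(\log\log k)$. We do not know whether batch-filling minimizes the queueing delay to first order in that range.

## Appendix A. Auxiliary lemmas

The first lemma is standard; see [4].

**Lemma 5.** *If $V,f,g\ge0$, $GV\le g-f$ and $\mathbb E[g(Q)]<\infty$, then $\mathbb E[f(Q)]\le\mathbb E[g(Q)]$.*

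*Proof.* We have $G\min\{V,n\}\le(g-f)\mathbf 1\{V<n\}$, and the left side has mean zero. Let $n\to\infty$ and use monotone convergence. ∎

For $v>0$, let $\varphi_v$ be defined like $\varphi$, with $v$ in place of $\ell$.

**Lemma 6.**

(a) *The function $\varphi(x)-x$ is concave, nondecreasing and zero at $0$. Consequently $\varphi(x)\ge x$, $|\varphi(x)-\varphi(y)|\le\varphi(|x-y|)$, and $\varphi(cx)\le c\varphi(x)$ for $c\ge1$.*

(b) *For $v,x>0$, the number $v+\varphi_v(x)$ is the root $t>x$ of $t-x-x\ln(t/x)=v$.*

(c) *The bounds (4) hold.*

(d) *If $x\ge\ell^2$, then $\ell+\varphi(x)\le(1+2\ell^{-1/2})x$.*

*Proof.* (a) Since $-\ln(1-s)\ge s$, the function $\varphi(x)-x$ is an infimum of nondecreasing affine functions. Letting $s\to1$ gives $\varphi(0)=0$. The last two consequences hold for any nondecreasing concave function that vanishes at $0$.

(b) Let $t$ be the root. The maximum of $st+x\ln(1-s)$ over $s$ is attained at $s=1-x/t$ and equals $v$. Hence $t=\min_s\big(v-x\ln(1-s)\big)/s=v+\varphi_v(x)$.

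(c) By (b) and (a),
$$\varphi(x)=x+x\ln\frac{\ell+\varphi(x)}x\ge x+x\ln(1+\ell/x)\ge x\ln(e+\ell/x).$$
Taking $1-s=x/(2x+\ell)$ in the definition gives $\varphi(x)\le x+2x\ln(2+\ell/x)$, which implies the upper bound.

(d) Take $s=\ell^{-1/2}\le1/2$, and use $-\ln(1-s)\le s+s^2$. ∎

## Appendix B. Proofs of Lemmas 1–4

### B.1 Proof of Lemma 1

Given the state and the placement, $T$ is the maximum of independent Erlang variables, one for each server used. The shape of each is the highest position the job occupies on that server.

For the upper bound, Jensen's inequality gives $e^{sD}\le k(1-s)^{-H}$ for $0<s<1$. Optimizing over $s$ gives $D\le\ell+\varphi(H)$.

For the lower bound, take $k_0$ large enough that $8\ln\ell\le2\sqrt\ell$ for all $k\ge k_0$.

**Case 1: $H>\ell^2$.** By parts (d) and (a) of Lemma 6,
$$D\ge H\ge\ell+\varphi(H)-2\ell^{-1/2}H\ge\ell+(1-2\ell^{-1/2})\varphi(H),$$
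which suffices.

**Case 2: $H\le\ell^2$.** Let $x+1$ be the $\lceil k/\ell^2\rceil$-th largest of the positions. Fewer than $k/\ell^2$ tasks have a larger position, and $\varphi(\ell^2)\le2\ell^2$ by Lemma 6(d). Hence
$$\frac1k\sum_i\varphi(p_i)\le\varphi(x+1)+2\le\varphi(x)+C\ln\ell.\tag{19}$$
Each server receives at most $\ell^2$ tasks of the job. So at least $k/\ell^4$ distinct servers hold one of its tasks at a position at least $x+1$.

Let $v=\ell-7\ln\ell>0$ and $t=v+\varphi_v(x)$. Let $Y$ be Erlang with shape $x+1$. If $x\ge1$, then $x!\le e\sqrt x\,(x/e)^x$ and Lemma 6(b) give
$$\mathbb P\{Y>t\}\ge\frac{e^{-t}t^x}{x!}\ge\frac{e^{-v}}{e\ell}=\frac{\ell^6}{ek}.$$
The final bound also holds for $x=0$, where $\mathbb P\{Y>t\}=e^{-v}$. By independence, $T\le t$ has conditional probability at most $e^{-\ell^2/e}\le1/k$.

The definition of $\varphi_v$ gives $\varphi_v\ge(v/\ell)\varphi$. Therefore
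$$D\ge\Big(1-\frac1k\Big)\frac v\ell\big(\ell+\varphi(x)\big)\ge\Big(1-\frac{8\ln\ell}\ell\Big)\big(\ell+\varphi(x)\big)\ge\ell-8\ln\ell+(1-2\ell^{-1/2})\varphi(x).$$
Together with (19), this proves the lemma. ∎

### B.2 Proof of Lemma 2 (Filling Rate)

Let $X=N_j/k$ and $\mu=\mathbb E[X]=dM_j$. The variance of a sum sampled without replacement is at most its variance with replacement. Also, $((j-n)^+)^2\le2\sum_{i=1}^j(i-n)^+$ for integers $n\ge0$. Hence
$$\operatorname{Var}X\le\frac dk\cdot\frac1N\sum_{i=1}^N\big((j-q_i)^+\big)^2\le\frac{2d}k\sum_{i=1}^jM_i .$$
Furthermore,
$$\min\{1,X\}\ge\frac X{1+X}=\frac\mu{1+\mu}+\frac{X-\mu}{(1+\mu)^2}-\frac{(X-\mu)^2}{(1+\mu)^2(1+X)} .$$
Taking expectations gives $(1+\mu)\,\mathbb E[\min\{1,X\}]\ge\mu-\operatorname{Var}X$. ∎

### B.3 Proof of Lemma 3 (Decomposition)

The total $\Sigma=N\bar Q$ rises by $k$ at rate $N\lambda/k$ and falls by $1$ at rate $N(1-u_1)$. For $0<z<1$, the function $z^\Sigma$ is bounded, so
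$$\frac\lambda k(z^k-1)\,\mathbb E[z^\Sigma]+(z^{-1}-1)\,\mathbb E[(1-u_1)z^\Sigma]=0 .$$
With $g(z)=(z+\dots+z^k)/k$, this becomes
$$(1-\lambda g(z))\,\mathbb E[z^\Sigma]=\mathbb E[u_1z^\Sigma].$$
Letting $z\uparrow1$ gives $\mathbb E[u_1]=\epsilon$. Therefore
$$\mathbb E[z^\Sigma]=\frac{\epsilon}{1-\lambda g(z)}\cdot\frac{\mathbb E[u_1z^\Sigma]}\epsilon=\mathbb E[z^{NW}]\;\mathbb E[z^{NZ}],$$
which identifies the law of $\Sigma$. ∎

### B.4 Proof of Lemma 4 (State-Space Collapse)

Write $y_i=q_i-\bar q$. For $0<\theta\le1/360$, define $\Gamma_\theta=\frac1N\sum_i\cosh(\theta y_i)$ on all of $\mathbb Z^N$. Thus $\Gamma=\Gamma_\eta$.

**Step 1: a simpler generator.** Define $G'$ by two changes to the dynamics.

* Every coordinate decreases by $1$ at rate $1$, even if it is zero.
* At an arrival, $k$ servers are chosen uniformly from $\mathcal A$ and split at random into $\lfloor k/2\rfloor$ pairs. The shorter queue of each pair receives two tasks, with ties broken by index. If $k$ is odd, the unpaired server receives one task.

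We claim that $GF(\Gamma_\theta)\le G'F(\Gamma_\theta)$ for every nondecreasing $F$.

After an arrival, the average is $\bar q+k/N$ whatever the placement. So $\Gamma_\theta$ is a sum of one fixed convex function of the new queue lengths. Batch-filling selects the $k$ smallest marginal costs, and hence minimizes this sum over all placements in $\mathcal A$.

Next, suppose $q_i=0$ and coordinate $i$ is lowered by $1$. By convexity, $\Gamma_\theta$ changes by at least
$$\frac\theta N\Big(\frac1N\sum_j\sinh(\theta y_j)-\sinh(\theta y_i)\Big).$$
This is nonnegative because $y_i$ is minimal. The claim follows.

Let $\Delta_i$ be the change of $y_i$ in a transition of $G'$, and let $\sum r(\cdot)$ denote a sum over transitions weighted by their rates. An arrival gives server $i$ a number $\xi_i\le2$ of tasks, with $\mathbb E[\xi_i]\le2k/N$, and then $\Delta_i=\xi_i-k/N$. A decrease of coordinate $j$ gives $\Delta_i=1/N-\mathbf 1\{i=j\}$. Therefore
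$$|\Delta_i|\le2,\qquad\sum r\,|\Delta_i|\le5,\qquad\sum_{i=1}^N|\Delta_i|\le2k.\tag{20}$$

**Step 2: a pairwise inequality.** Let $\sigma_i=\sinh(\theta y_i)$ and $\mathcal D=N^{-2}\sum_{i,j}|\sigma_i-\sigma_j|$. We show that
$$\Gamma_\theta-1\le3\mathcal D.\tag{21}$$
Let $\mu$ be a median of the numbers $\theta y_i$. By symmetry we may assume $\mu\ge0$. A median minimizes the mean absolute deviation, so $\frac1N\sum_i|\sigma_i-\sinh\mu|\le\mathcal D$.

If $\mu>0$, then for every real $z$,
$$|\sinh\mu-\sinh z|\ge\tfrac12(1-z/\mu)\sinh\mu .$$
This is immediate for $z\ge\mu$ and for $-\mu\le z\le0$. For $0<z<\mu$ and for $z<-\mu$, it holds because $\sinh(t)/t$ increases on $t>0$.

Averaging over $z=\theta y_i$, whose mean is zero, gives $\sinh\mu\le2\mathcal D$. This also holds if $\mu=0$. Thus $\frac1N\sum_i|\sigma_i|\le3\mathcal D$, and (21) follows from $\cosh z\le1+|\sinh z|$.

**Step 3: the first moment.** For $|\Delta_i|\le2$, Taylor's formula gives
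$$\cosh(\theta(y_i+\Delta_i))-\cosh(\theta y_i)\le\theta\sigma_i\Delta_i+\theta^2\Delta_i^2\cosh(\theta y_i).$$
By (20), the second-order terms contribute at most $10\theta^2\Gamma_\theta$ to $G'\Gamma_\theta$. The first-order terms of the $N$ decreasing transitions cancel.

At an arrival, a pair $\{i,j\}$ contributes $2\min\{\sigma_i,\sigma_j\}=\sigma_i+\sigma_j-|\sigma_i-\sigma_j|$ to $\sum_n\sigma_n\xi_n$. Each pair is uniform among pairs of distinct servers, so the mean of $|\sigma_i-\sigma_j|$ is at least $\mathcal D$. Hence
$$\mathbb E\sum_i\sigma_i\Delta_i\le-\lfloor k/2\rfloor\,\mathcal D .$$
Since $\lambda\lfloor k/2\rfloor/k\ge1/6$, inequality (21) yields
$$G'\Gamma_\theta\le-\frac\theta{18}(\Gamma_\theta-1)+10\theta^2\Gamma_\theta\le-\frac\theta{36}(\Gamma_\theta-2).\tag{22}$$
By Step 1 and Lemma 5, $\mathbb E[\Gamma_\theta]\le2$. This applies to both $\theta=\eta$ and $\theta=2\eta$.

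**Step 4: concentration.** In a transition of $G'$, the change $\Delta\Gamma$ satisfies $|\Delta\Gamma|\le\frac1N\sum_i|\Delta_i|\cosh(\eta y_i)$. By Cauchy–Schwarz, (20) and $\cosh^2z\le\cosh2z$,
$$\sum r\,(\Delta\Gamma)^2\le\frac{2k}N\cdot\frac1N\sum_i\cosh(2\eta y_i)\sum r\,|\Delta_i|\le\frac{10k}N\,\Gamma_{2\eta}.$$

Let $F(t)=((t-3)^+)^2$, which satisfies $F(t+s)\le F(t)+F'(t)s+s^2$. Step 1 and (22) give
$$GF(\Gamma)\le-\frac\eta{18}(\Gamma-3)^++\frac{10k}N\,\Gamma_{2\eta}.$$
By Lemma 5, $\mathbb E[(\Gamma-3)^+]\le360k/(\eta N)$. The lemma follows because $\Gamma\,\mathbf 1\{\Gamma>4\}\le4(\Gamma-3)^+$. ∎
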